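# The Cost of Checking the Concentration Assumption and of Finding a Low Density Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feofanov, Tiomoko and Virmaux analyze the semi-supervised classifier QLDS for classes that satisfy Lipschitz concentration, and remark that they know no formal way of checking this property on data. We determine the cost of such a check. Telling a concentrated law on $\mathbb R^d$ from a law with two large parts at distance $K$ takes $(\Theta(\sqrt d/K))^d$ samples, which is $d^{(1/2+o(1))d}$ for constant $K$. This is the square of the birthday bound, and it holds even when the concentrated laws are Lipschitz images of a Gaussian vector. When the two parts are themselves such images, the cost becomes $\exp(\Theta(d\log K/K^2))$, both for detecting the gap and for classifying. A non-linear version of the quadratic margin criterion attains this bound. As an application, we show that when sample size and dimension are proportional, a gap between the classes gives no worst-case gain to any algorithm, even if its width is of order $\sqrt d$.

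## 1 Introduction

Random matrix analyses of learning algorithms often assume that every Lipschitz function of an observation has dimension-free fluctuations (Louart and Couillet, 2018). The assumption is attractive because it covers Lipschitz images of Gaussian vectors, and hence the output of generative networks (Seddik et al., 2020).

Feofanov et al. (2023) combine it with the *low density separation* (LDS) assumption, according to which a nearly empty region lies between the classes. The two assumptions express opposite sides of one geometric property: LDS asks for a gap between the classes, and concentration forbids a gap inside a class. For their linear classifier QLDS, the authors derive an error formula and use it in place of cross-validation.

Their work raises two questions. First, a practitioner who relies on the formula would like to verify its hypothesis. The authors note that they have no formal procedure for this, and support the hypothesis by inspecting the variance of the QLDS score. Second, they name the non-linear case as a direction for further work. One may hope that a non-linear method could exploit a gap that no hyperplane can follow.

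This paper gives sharp limits in both directions: 1) we find the sample complexity of testing concentration, up to a constant factor per dimension; 2) for two classes generated from Gaussian noise, we find the number of samples needed to detect or use a gap, up to a constant in the exponent. The main new tool is a moment matching argument carried out inside the set of Lipschitz images of a Gaussian.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results and applies them to semi-supervised classification. Section 5 concludes, and the appendices contain the proofs.

## 2 Related Work

**Concentration in Large Dimensional Analysis.** Recent resolvent estimates use concentration of quadratic forms in place of all Lipschitz functions (Fan et al., 2026; Ma and Misiakiewicz, 2026), and take this hypothesis as given. Mahloujifar et al. (2019) measure concentration empirically over restricted families of sets. Pillaud-Vivien et al. (2020) give a consistent estimator of the Poincaré constant. We know of no earlier work that determines how the cost of testing concentration grows with the dimension.

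**Distribution Testing.** A law cannot be told from the uniform law on $N$ of its own samples until about $\sqrt N$ draws. This birthday argument is familiar for generative models (Arora et al., 2018) and in testing for the Wasserstein distance (Do Ba et al., 2011). It gives the lower bound $(c\sqrt d/K)^{d/2}$ for our problem, which we regard as folklore.

Nearly linear lower bounds by moment matching are due to Raskhodnikova et al. (2009), Valiant and Valiant (2011) and Wu and Yang (2016). Canonne et al. (2022) quantify how a slightly enlarged null hypothesis increases the cost of testing. The closest result to ours is the lower bound of Niles-Weed and Rigollet (2022) for estimating Wasserstein distances, with constants depending on the dimension. We borrow the moment matching principle from these works. They choose the weights of atoms freely, which we cannot do: a Gaussian with an atom added violates the Poincaré inequality when $d\ge2$, so it is not a Lipschitz image of a Gaussian.

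**Limits of LDS.** General guarantees under cluster or margin assumptions depend on covering numbers (von Luxburg and Bousquet, 2004; Singh et al., 2008), which here are $(C\sqrt d/K)^d$. For Gaussian mixtures, Lelarge and Miolane (2019) compute the optimal semi-supervised error. Mai and Couillet (2021) observe that their graph method, a special case of QLDS, comes close to it. Our two-class example hides a periodic pattern in Gaussian-looking data, in the spirit of Diakonikolas et al. (2017) and Bruna et al. (2021). Their lower bounds are computational, while ours hold for all algorithms.

## 3 Framework

**Notations.** We write $\gamma_d$ for the standard Gaussian law on $\mathbb R^d$ and $B(z,r)$ for a closed Euclidean ball. The norm $\|\omega\|$ of a signed measure is its total mass in absolute value. The letters $c,C$ denote positive absolute constants that may change between occurrences. All data laws belong to
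$$\mathcal P=\{\mu:\ \mathbb E_\mu\|x\|^2\le 2d\}.$$

**Testing Setting.** A test observes $n$ independent samples from an unknown law. For disjoint $\mathcal H_0,\mathcal H_1\subset\mathcal P$, let $n^\star(\mathcal H_0,\mathcal H_1)$ be the least $n$ for which some test identifies the correct family with probability at least $2/3$ under every law in $\mathcal H_0\cup\mathcal H_1$.

**Semi-supervised Setting.** A label $y$ is uniform in $\{-1,+1\}$, and $x$ has law $\mu_y$ given $y$. Unlabeled examples have law $\frac12(\mu_++\mu_-)$. QLDS uses them by rewarding the quadratic margin $\sum_i f(x_i)^2$ of a centered linear score $f$, that is, its empirical variance.

## 4 Theoretical Analysis and Its Application

### 4.1 Assumptions

**Assumption 4.1 (Concentration at scale $s$).** For every 1-Lipschitz function $f$ with median $m_f$ and every $t>0$,
$$\mu(|f-m_f|\ge t)\le 2e^{-(t/s)^2}.$$

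Let $\mathcal C_s$ be the family of such laws. The concentration hypothesis of Feofanov et al. is the case $s=O(1)$. Their main example is the following stronger property, where $L_0$ is a sufficiently large absolute constant.

**Assumption 4.2 (Generated data).** The law $\mu$ is the image of $\gamma_{3d}$ under an $L_0$-Lipschitz map.

Let $\mathcal G$ be the family of generated laws. Gaussian concentration gives $\mathcal G\subset\mathcal C_{\sqrt2L_0}$.

**Definition 4.3 (Separation).** A law is *$K$-separated* if it gives mass at least $1/3$ to each of two sets at distance at least $K$. These laws form the family $\mathcal S_K$.

A *$K$-margin model* is a pair $\mu_+,\mu_-\in\mathcal G$ with $\mu_\pm(A_\pm)\ge0.99$ for two sets $A_\pm$ at distance at least $K$. The unlabeled laws of such models form the family $\mathcal M_K\subset\mathcal S_K$.

**Assumption 4.4 (Range of the gap).** We have $K_0\le K\le\sqrt d/K_0$, where the absolute constant $K_0$ is chosen large after all the others.

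This assumption is in force throughout. It implies $d\ge K_0^4$. Since $\log K/K^2$ is decreasing, it also implies
$$\frac{d\log K}{K^2}\ \ge\ \frac{K_0^2}{4}\log d.\tag{1}$$

### 4.2 Main results

**Theorem 4.5.** *For every family $\mathcal H$ with $\mathcal G\subset\mathcal H\subset\mathcal C_{K/8}$,*
$$\Big(\frac{c\sqrt d}{K}\Big)^{d}\ \le\ n^\star(\mathcal H,\mathcal S_K)\ \le\ \Big(\frac{C\sqrt d}{K}\Big)^{d}.$$
*The lower bound persists if the mean and the covariance of the unknown law are promised to lie within $e^{-d}$ of $0$ and $I_d$.*

Within the range of Assumption 4.4, $n$ samples can therefore exclude gaps of width of order $\sqrt d\,n^{-1/d}$, and no narrower ones. The upper bound comes from searching for a gap in the sample itself. Strengthening the concentration hypothesis to a logarithmic Sobolev inequality, or to concentration of the whole data matrix, cannot lower the cost, because generated laws have both properties.

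The other standard example of concentrated data, the Gaussian law itself, costs only the square root.

**Proposition 4.6.** $(c\sqrt d/K)^{d/2}\le n^\star(\{\gamma_d\},\mathcal S_K)\le(C\sqrt d/K)^{d/2}$.

The difference comes from repeated points. They refute Gaussianity, but a Lipschitz generator may collapse small regions and produce them too. Each collapse leaves a trail of displaced mass, which could give the generator away. We build generators in which the weights of the atom and of its trail vary independently, and use polynomial extrapolation to make the trails uninformative.

The cost changes again when the alternative consists of two generated classes.

**Theorem 4.7.** *For every family $\mathcal H$ with $\{\gamma_d\}\subset\mathcal H\subset\mathcal C_{K/8}$,*
$$\exp\Big(\frac{c\,d\log K}{K^2}\Big)\ \le\ n^\star(\mathcal H,\mathcal M_K)\ \le\ \exp\Big(\frac{C\,d\log K}{K^2}\Big).$$

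For example, when $K=d^{1/4}$, the three costs above are $d^{(1/4+o(1))d}$, $d^{(1/8+o(1))d}$ and $d^{\Theta(\sqrt d)}$.

### 4.3 Application to semi-supervised classification

The threshold in Theorem 4.7 also governs classification.

**Theorem 4.8.**

1. *Fix $m_\pm\in\mathbb R^d$ with $\|m_\pm\|\le K$, and let $n\le\exp(cd\log K/K^2)$. Consider any algorithm that predicts $y_n$ from $x_1,\dots,x_n$ and $y_1,\dots,y_{n-1}$. There is a $K$-margin model, with class means exactly $m_\pm$ and covariances exactly $I_d$, on which its error probability is at least its error probability on the classes $\mathcal N(m_\pm,I_d)$, minus $1/d$.*

2. *There is an algorithm that uses $\exp(Cd\log K/K^2)$ unlabeled examples and one labeled example, and has error probability at most $e^{-cK^2}$ on a new example from any $K$-margin model.*

The algorithm in part 2 maximizes the quadratic margin over a finite family of Lipschitz functions. It is a non-linear counterpart of the unlabeled term of QLDS, and by part 1 its sample size is optimal up to the constant in the exponent. Polynomially many samples suffice exactly when $K$ is of order $\sqrt d$.

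Part 1 covers transductive and inductive methods, since an algorithm may ignore labels. Consider the regime $n=O(d)$ of Feofanov et al. and take $K=\sqrt d/K_0$, which (1) allows. The classes satisfy their concentration and covariance hypotheses, and the Bayes error is at most $e^{-cd}$. Yet no kernel, loss or hyperparameter rule has a better worst-case error than it has on Gaussian classes without a gap. Taking $m_\pm=\pm m$ and averaging over the direction of $m$ shows that the worst-case error is asymptotically at least the Gaussian Bayes risk of Lelarge and Miolane (2019).

## 5 Concluding Remarks

Checking Lipschitz concentration at scale $K$ costs as much as learning a histogram of the data at that scale, up to a factor $C^d$. A stable variance of the QLDS score, or any other statistic of a sample of realistic size, therefore cannot confirm the hypothesis. Trusting that the classes are generated makes a gap much cheaper to find, although still too expensive for the proportional regime.

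Our constants are large and we make no claim about running time. The upper bounds of Theorems 4.7 and 4.8 use a latent dimension of order $d$. For two classes that satisfy only Assumption 4.1, the cost of detection lies between those of Theorems 4.7 and 4.5, and we leave its value open.

## A Histogram Tests and the Gaussian Null

**Lemma A.1.** *There is a partition of $\mathbb R^d$ into $N\le(C\sqrt d/K)^d$ cells with the following property. If $\mu\in\mathcal C_{K/8}$, and $\nu$ gives mass at least $1/4$ to each of two sets at distance at least $K$, then the histograms of $\mu$ and $\nu$ differ by more than $0.02$ in total variation.*

*Proof.* Take $\{\|x\|^2>50d\}$ as one cell. Its $\mu$-mass is at most $0.04$. By the volume bound, its complement splits into $(C\sqrt d/K)^d$ inner cells of diameter at most $K/4$.

Let $A$ and $B$ be the unions of the inner cells that meet the first and the second set. They are at distance at least $K/2$. If the histograms were within $0.02$, both would have $\mu$-mass at least $0.19$. The function $\operatorname{dist}(\cdot,A)$ differs from its median by at least $K/4$ on all of $A$ or on all of $B$. This gives $0.19\le2e^{-4}$, which is false. ∎

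**Upper bound of Theorem 4.5.** Declare the law separated if the sample contains two groups of at least $n/4$ points at distance at least $K$. Under $\mathcal S_K$, this happens with probability at least $1-2e^{-cn}$. Under $\mathcal C_{K/8}$, Lemma A.1 shows that it requires the empirical histogram to be more than $0.02$ from the true one. Their expected distance is at most $\sqrt{N/n}$, so $n=CN$ suffices. ∎

**Proof of Proposition 4.6.** Equality to a known law on $N$ points can be tested against total variation distance $0.02$ with $C\sqrt N$ samples (Valiant and Valiant, 2017). With Lemma A.1, this gives the upper bound.

For the lower bound, bounding the Gaussian density by its maximum gives
$$\gamma_d(B(z,r))\le(er^2/d)^{d/2}.\tag{2}$$
Let $\mu$ be uniform on $N'=\lfloor e^{-d}(d/(eK^2))^{d/2}\rfloor$ independent Gaussian points. By (2), each point has another within distance $K$ with probability at most $e^{-d}$. By the Markov and Chebyshev inequalities, with probability at least $0.99$, nine tenths of the points are isolated in this sense and $\mu\in\mathcal P$. Then $\mu\in\mathcal S_K$.

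After averaging over the points, $n$ samples from $\mu$ are within $n^2/N'$ of $\gamma_d^{\otimes n}$ in total variation. Hence no test succeeds when $n\le\sqrt{N'}/10$. ∎

## B Lower Bound for Testing Concentration

We construct two random laws, one generated and the other almost always separated. They give the same mass to each cell of a partition, and up to $d$ samples from a cell have the same distribution under both.

### B.1 The cells

Put $R=e^{28}K$, so that $1\le R\le\sqrt d/5$. Let $\mathcal Z$ be a maximal subset of $B(0,3\sqrt d)$ with pairwise distances at least $R$. For $z\in\mathcal Z$, let $Q_z$ be the closed Voronoi cell of $z$ intersected with $B(z,R)$. The cells are convex, overlap only in null sets, and satisfy
$$B(z,R/2)\subset Q_z\subset B(z,R).$$
They cover $B(0,3\sqrt d)$, whose Gaussian mass is at least $1-e^{-2d}$.

Write $p_z=\gamma_d(Q_z)$ and $u_z=\gamma_d(\cdot\mid Q_z)$. By (2),
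$$p_z\le p_\star:=(eR^2/d)^{d/2}.$$
The function $\|x\|^2/2$ varies by at most $2d$ on a cell. Therefore, on $Q_z$,
$$\frac{e^{-2d}}{\operatorname{vol}B(0,R)}\ \le\ \frac{du_z}{dx}\ \le\ \frac{e^{2d}}{\operatorname{vol}B(0,R/2)}.\tag{3}$$
In the next two subsections we fix $z$ and write $Q=Q_z$ and $u=u_z$.

### B.2 Generators with adjustable atoms

**Lemma B.1.** *For $\beta\in[0,1]$, let $\rho_\beta=\rho_0+\beta h$ be a piecewise constant probability density with respect to $\gamma_1$, with $1/2\le\rho_\beta\le2$ and $|h|\le1$. The increasing map $T(\beta,\cdot)$ that sends $\gamma_1$ to $\rho_\beta\gamma_1$ is 4-Lipschitz in its argument and 3-Lipschitz in $\beta$.*

*Proof.* Let $\varphi$ be the Gaussian density and $\pi(t)=\gamma_1([|t|,\infty))$. The value $T=T(\beta,t)$ is defined by
$$\int_{-\infty}^T\rho_\beta\,d\gamma_1=\gamma_1((-\infty,t]).$$
Comparing both tails gives $\pi(t)\le2\pi(T)$. We have $\varphi=I\circ\pi$, where the Gaussian isoperimetric function $I$ is increasing and concave on $[0,1/2]$ and vanishes at $0$. Thus $\varphi(t)\le2\varphi(T)$, and the local slope of $T$ in $t$ is at most $2\varphi(t)/\varphi(T)\le4$.

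Since $h$ has mean zero, $|\int_{-\infty}^Th\,d\gamma_1|\le\pi(T)$. The local slope in $\beta$ is therefore at most $2\pi(T)/\varphi(T)\le2\pi(0)/\varphi(0)<3$. ∎

**Lemma B.2.** *Let $\varepsilon=e^{-7d}$. There are signed measures $\xi_{j,v}$ on $Q$, indexed by $j\le d$ and $v\in Q$, with the following property. For every $r\le d$ and every*
$$\theta=(v_j,a_j,b_j)_{j\le r}\in\big(Q\times[\tfrac34,1]\times[0,\varepsilon]\big)^r,$$
*the measure*
$$\nu_\theta=u+\sum_{j\le r}\big[a_j\,\xi_{j,v_j}+b_j(\delta_{v_j}-u)\big]\tag{4}$$
*is the law of $\Psi_\theta(x,g,t)$ for $(x,g,t)\sim u\otimes\gamma_d\otimes\gamma_1$. The map $\Psi_\theta$ is $C$-Lipschitz, takes values in $Q$, and equals $x$ when $\|x-z\|\ge3R/8$.*

*Proof.* With $e_j$ the coordinate vectors, set $z_j=z+(R/4)e_j$. The balls $B_j=B(z_j,R/8)$ are disjoint and lie in $B(z,3R/8)$. Define
$$\chi_j(x)=\min\Big\{1,\Big(2-\frac{16\|x-z_j\|}R\Big)_+\Big\},\qquad \tilde\chi_j(x)=\Big(1-\frac{16\|x-z_j\|}R\Big)_+.$$
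Both are $16/R$-Lipschitz. The first vanishes outside $B_j$ and equals $1$ on the support of the second.

Caffarelli's (2000) contraction theorem implies that a standard Gaussian conditioned on a convex body is the image of $\gamma_d$ under a 1-Lipschitz map. Let $w=w(g)\in Q$ be such a map for $u$.

*The path.* For $x\in B_j$, let $P(\sigma)$ be the continuous path that equals $x$ for $\sigma\le0$, equals $w$ on $[R,2R]$, equals $v_j$ for $\sigma\ge3R$, and is linear on the two remaining intervals. It stays in $Q$ and has speed at most $2$.

*The stopping point.* Put
$$h=\tfrac14\big(\mathbf 1_{[3R,\infty)}-\kappa\mathbf 1_{[R,2R]}\big),\qquad\kappa=\frac{\gamma_1([3R,\infty))}{\gamma_1([R,2R])}\le1,$$
so that $h$ has mean zero. Put also
$$\varepsilon_j=\tfrac14\gamma_1([3R,\infty))\int\tilde\chi_j\,du.$$
We have $\tilde\chi_j\ge1/2$ on $B(z_j,R/32)$ and $\gamma_1([3R,\infty))\ge e^{-d}$. Hence (3) gives $\varepsilon_j\ge\frac18e^{-3d}32^{-d}\ge\varepsilon$.

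Let $T_j$ be the map of Lemma B.1 for this $h$ and $\rho_0(\sigma)=1+(a_j-1)\operatorname{sign}\sigma$. For $x\in B_j$ with $j\le r$, define
$$\sigma=T_j\Big(\frac{b_j}{\varepsilon_j}\tilde\chi_j(x),\,t\Big),\qquad\Psi_\theta=x+\chi_j(x)\,(P(\sigma)-x).$$
Elsewhere set $\Psi_\theta=x$. By convexity, $\Psi_\theta\in Q$.

*Lipschitz constant.* By Lemma B.1, $\sigma$ is $C$-Lipschitz in $(x,t)$. Thus $P(\sigma)-x$ is $C$-Lipschitz in $(x,g,t)$, and its norm is at most $2R$. Its product with $\chi_j$ is then $C$-Lipschitz and vanishes on the boundary of $B_j$. The pieces therefore form a $C$-Lipschitz map.

*The law.* For a bounded measurable $\phi$, let
$$D=\phi\big(x+\chi_j(x)(P(\sigma)-x)\big)-\phi(x).$$
This vanishes for $\sigma\le0$. Given $x$ and $w$, the density of $\sigma$ on $(0,\infty)$ with respect to $\gamma_1$ is $a_j+(b_j/\varepsilon_j)\tilde\chi_j(x)h(\sigma)$.

The first term contributes $a_j\xi_{j,v_j}(\phi)$ to $\mathbb E\phi(\Psi_\theta)-u(\phi)$, where we define
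$$\xi_{j,v_j}(\phi)=\int_{B_j}\int_Q\int_0^\infty D\;d\gamma_1(\sigma)\,du(w)\,du(x).$$
This measure depends on neither $a_j$ nor $b_j$. Wherever $\tilde\chi_j(x)>0$ we have $\chi_j(x)=1$, and so
$$\int Dh\,d\gamma_1=\tfrac14\gamma_1([3R,\infty))\,\big(\phi(v_j)-\phi(w)\big).$$
The second term thus contributes $b_j(\phi(v_j)-u(\phi))$. Summing over $j$ proves (4). ∎

### B.3 Matching the moments

Let $M=\lceil e^{23d}\rceil$, and let $\hat u$ be the empirical measure of $M$ independent points $v_1,\dots,v_M$ of law $u$.

**Lemma B.3.** *There is a signed measure $\Omega$ on the parameters of Lemma B.2 such that $\|\Omega\|\le e^{-2d}$ and*
$$\mathbb E\,\hat u^{\otimes k}=u^{\otimes k}+\int\nu_\theta^{\otimes k}\,d\Omega(\theta)\qquad(0\le k\le d).\tag{5}$$

*Proof.* Let $\ell_0,\dots,\ell_d$ be the Lagrange basis polynomials for the nodes $i/d$. The absolute values of all their coefficients sum to at most
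$$\sum_{i=0}^d\frac{2^dd^d}{i!\,(d-i)!}\le(4e)^d.$$
With $s=1/(M\varepsilon)\le1$, define
$$\omega_a=\sum_i\ell_i(-3)\,\delta_{3/4+i/(4d)},\qquad\omega_b=\sum_i\big(\ell_i(s)-\ell_i(0)-s\ell_i'(0)\big)\,\delta_{i\varepsilon/d}.$$
They are supported on $[3/4,1]$ and $[0,\varepsilon]$ respectively, with $\|\omega_a\|\le(12e)^d$ and $\|\omega_b\|\le s^2(4e)^d$. For every polynomial $p$ of degree at most $d$, interpolation gives
$$\int p\,d\omega_a=p(0),\qquad\int p\,d\omega_b=p(1/M)-p(0)-p'(0)/M.\tag{6}$$

Now fix $k\le d$ and consider the measure-valued polynomial
$$F(b_1,\dots,b_M)=\mathbb E\Big(u+\sum_{j\le M}b_j(\delta_{v_j}-u)\Big)^{\otimes k}.$$
It is symmetric, has total degree at most $k$, and equals $\mathbb E\hat u^{\otimes k}$ when every $b_j$ is $1/M$. No monomial contains a variable to exactly the first power, since the $v_j$ are independent and $\mathbb E(\delta_{v_j}-u)=0$.

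Write $\delta_{1/M}=\delta_0+\Delta$ in each variable and expand. By symmetry,
$$\mathbb E\hat u^{\otimes k}=u^{\otimes k}+\sum_{r=1}^M\binom Mr\int F(b_1,\dots,b_r,0,\dots,0)\,d\Delta^{\otimes r}.$$
The terms with $r>d$ vanish, because $\Delta$ annihilates constants. In the others, (6) lets us replace $\Delta$ by $\omega_b$, as no variable appears to the first power.

By (4), $\nu_\theta^{\otimes k}$ has degree at most $d$ in each $a_j$. Integrating it against $\omega_a$ therefore sets $a_j=0$. It follows that (5) holds with
$$\Omega=\sum_{r=1}^d\binom Mr(u\otimes\omega_a\otimes\omega_b)^{\otimes r}.$$
Finally, $M\|\omega_a\|\|\omega_b\|\le(48e^2)^d/(M\varepsilon^2)\le e^{-3d}$. Hence $\|\Omega\|\le\exp(e^{-3d})-1\le e^{-2d}$. ∎

### B.4 Proof of the lower bound in Theorem 4.5

**The priors.** Write $\Omega=\Omega_+-\Omega_-$ for the Jordan decomposition. By (5) with $k=0$, both parts have the same mass $\eta\le e^{-2d}$. Define two random probability measures on the cell:

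- $\nu^0$ equals $u$ with probability $1/(1+\eta)$, and otherwise equals $\nu_\theta$ with $\theta\sim\Omega_+/\eta$.
- $\nu^1$ equals $\hat u$ with probability $1/(1+\eta)$, and otherwise equals $\nu_\theta$ with $\theta\sim\Omega_-/\eta$.

Equation (5) becomes
$$\mathbb E(\nu^0)^{\otimes k}=\mathbb E(\nu^1)^{\otimes k}\qquad(k\le d).\tag{7}$$
Make these choices independently in all cells. For $i\in\{0,1\}$, let $\mu^i$ be $\sum_zp_z\nu^i_z$ plus the restriction of $\gamma_d$ to the complement of the cells.

Both laws arise from $\gamma_d$ by moving mass within cells, so they belong to $\mathcal P$, as $(\sqrt d+2R)^2\le2d$. For a monomial $\phi$ of degree at most two,
$$\mathbb E|\mu^i(\phi)-\gamma_d(\phi)|\le Cd\,(e^{-2d}+M^{-1/2}).$$
By Markov's inequality, the promise on the mean and the covariance holds with probability at least $1-e^{-d/2}$.

**The first law is generated.** In each cell use the identity or $\Psi_\theta$, according to the choice made there. All these maps equal $x$ near the cell boundary. They therefore form a $C$-Lipschitz map $\mathbb R^{2d+1}\to\mathbb R^d$ that sends $\gamma_{2d+1}$ to $\mu^0$. Thus $\mu^0\in\mathcal G$.

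**The second law is separated.** Draw the $M$ points in every cell, whether or not the cell uses $\hat u$. By (3), the probability that a given point has another point within distance $K$, from any cell, is at most
$$Me^{2d}(2K/R)^d\le e^{-d}.$$
Give weight $p_z/M$ to each point of $Q_z$. The expected total weight of the isolated points in cells that use $\hat u$ is at least $1-2e^{-d}$. With probability at least $1-20e^{-d}$, this weight is at least $0.9$. Since each point weighs at most $1/M$, the isolated points then split into two sets of mass at least $1/3$. Thus $\mu^1\in\mathcal S_K$.

**The samples are indistinguishable.** Let $n\le1/p_\star$, which is at most $d^{d/2}$. Generate each sample by first choosing its cell, or the complement of the cells. These choices have the same law under both priors. Given any outcome in which no cell is chosen more than $d$ times, the samples also have the same law, by (7) and independence across cells. The total variation distance between the two averaged sample laws is therefore at most
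$$\sum_z\frac{(np_z)^{d+1}}{(d+1)!}\le\frac n{(d+1)!}\le e^{-d}.$$
A successful test would force this distance to be at least $1/3-Ce^{-d/2}$. Hence $n^\star>1/p_\star\ge(c\sqrt d/K)^d$. ∎

## C Analysis of the Two-Class Model

### C.1 Upper bounds by quadratic margin maximization

**A finite family of scores.** We use the standard Hermite truncation. If $\Phi:\mathbb R^{3d}\to\mathbb R^d$ is $L_0$-Lipschitz, its Hermite components $\Phi_l$ satisfy
$$\sum_l l\,\|\Phi_l\|_{L^2}^2=\mathbb E\|\nabla\Phi\|_F^2\le L_0^2d.$$
Truncating at degree $k=\lceil(40L_0)^2d/K^2\rceil$ thus changes $\Phi$ by at most $K/40$ in $L^2(\gamma_{3d})$.

For laws in $\mathcal G$, the truncations lie in a ball of radius $\sqrt{2d}$ in a space of dimension $d\binom{3d+k}k$. Cover it by balls of radius $K/40$. Two generators whose truncations lie in the same small ball are within $K/10$ in $L^2$.

For each ordered pair of small balls that arises from a $K$-margin model, select one such model and its score $f=\min\{\operatorname{dist}(\cdot,A_-),K\}$. These scores form a family $\mathcal F$ of 1-Lipschitz functions with values in $[0,K]$. By the volume bound and (1),
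$$\log|\mathcal F|\le Cd\log d\binom{3d+k}k\le\exp(Cd\log K/K^2).$$

Write $\Delta_f=\mu_+(f)-\mu_-(f)$. A selected model has $\Delta_f\ge0.98K$ for its own score. Consequently every $K$-margin model has $\Delta_f\ge0.78K$ for some $f\in\mathcal F$.

Take $n\ge C(\log|\mathcal F|+K^2)$ unlabeled examples. By Hoeffding's inequality, with probability at least $1-e^{-K^2}$, all empirical means over $\mathcal F$ are accurate to $0.01K$ and all empirical variances to $0.01K^2$. We work on this event. Let $\hat f\in\mathcal F$ maximize the empirical variance.

**Testing.** Under a law in $\mathcal C_{K/8}$, every score has variance at most $K^2/32$. Under a $K$-margin model, the Gaussian Poincaré inequality gives
$$\Delta_f^2/4\ \le\ \operatorname{Var}f\ \le\ \Delta_f^2/4+L_0^2,\tag{8}$$
so some score has variance at least $0.15K^2$. Comparing the empirical variance of $\hat f$ with $0.1K^2$ proves the upper bound of Theorem 4.7.

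**Classification.** Under a $K$-margin model, $\operatorname{Var}\hat f\ge0.13K^2$, and (8) gives $|\Delta_{\hat f}|\ge0.6K$. The two class means of $\hat f$ therefore lie on opposite sides of its empirical mean, each at distance at least $0.29K$. By Gaussian concentration, thresholding there has error at most $e^{-K^2/(25L_0^2)}$, up to a global sign. One labeled example determines the sign, with the same bound on the probability of failure. This proves Theorem 4.8(2). ∎

### C.2 A random Lipschitz field

Identify $\mathbb R^d$ with $\mathbb R^{m'}\times\mathbb C^m$, where $m=\lfloor d/4\rfloor$ and $m'=d-2m\ge d/2$. Put
$$q=\lfloor c_1\sqrt d/K\rfloor,\qquad k=q^2,$$
where $c_1\le1/2$ is a small absolute constant fixed below. Assumption 4.4 ensures $q\ge3$.

Let $G$ be a $2m\times(m')^k$ matrix of independent standard Gaussians. For a unit vector $v\in\mathbb R^{m'}$, set
$$\psi(v)=Gv^{\otimes k}\in\mathbb R^{2m}=\mathbb C^m,\qquad\Lambda(v)=\sup_{v'\ne v}\frac{\|\psi(v')-\psi(v)\|}{\angle(v,v')},$$
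where the supremum runs over unit vectors.

**Lemma C.1.** *For each fixed $v$, we have $\Lambda(v)\le Cq\sqrt d$ with probability at least $1-e^{-d}$.*

*Proof.* Since $1-\rho^k\le k(1-\rho)$ on $[-1,1]$, the map $v\mapsto v^{\otimes k}$ is $q$-Lipschitz on the sphere. The set
$$S_\alpha=\{v'^{\otimes k}-v^{\otimes k}:\angle(v,v')\le\alpha\}$$
thus has radius at most $q\alpha$. By the Sudakov–Fernique inequality, its Gaussian width is at most $q\alpha\sqrt d$.

Chevet's inequality bounds $\mathbb E\sup_{s\in S}\|Gs\|$ by a constant times $\operatorname{width}(S)+\sqrt{2m}\operatorname{radius}(S)$ (Vershynin, 2018). With Gaussian concentration, it gives $\sup_{S_\alpha}\|Gs\|\le Cq\alpha\sqrt d$, except with probability $e^{-2d}$.

Let $\alpha_0=1/(\pi k^2)$. Take a union bound over the $O(\log d)$ values $\alpha=\pi2^{-j}\ge\alpha_0$. It bounds the quotient defining $\Lambda(v)$ by $Cq\sqrt d$ at all angles of at least $\alpha_0$.

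For smaller angles, follow a great circle $v_\alpha$ from $v$ and set $\phi(\alpha)=\psi(v_\alpha)-\psi(v)$. This is a vector-valued trigonometric polynomial of degree at most $k$, bounded by $\pi\Lambda(v)$. Bernstein's inequality gives $\|\phi''\|\le\pi k^2\Lambda(v)$. Hence, for $0<\alpha<\alpha_0$,
$$\Big\|\frac{\phi(\alpha)}\alpha-\frac{\phi(\alpha_0)}{\alpha_0}\Big\|\le\frac{\alpha_0}2\,\pi k^2\Lambda(v)=\frac{\Lambda(v)}2.$$
Thus $\Lambda(v)\le Cq\sqrt d+\Lambda(v)/2$. Since $\psi$ is smooth, $\Lambda(v)$ is finite, and the claim follows. ∎

For $w\in\mathbb C$, let $\hat w=w/\max(1,|w|)$ be its projection on the unit disc. Let $E$ be the set of $g\in\mathbb R^{m'}$ for which, with $v=g/\|g\|$,
$$\|g\|\ge\sqrt d/2,\qquad\Lambda(v)\le Cq\sqrt d,\qquad\sum_{j\le m}\big|\widehat{\psi_j(v)}\big|^2\ge m/2.$$
The terms of the last sum are independent, lie in $[0,1]$, and have mean at least $e^{-1/2}>0.6$. Lemma C.1, Gaussian concentration and Hoeffding's inequality therefore give
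$$\mathbb E_G\,\gamma_{m'}(E^c)\le e^{-c_0d}\tag{9}$$
for an absolute $c_0>0$ that does not depend on $c_1$.

On $E$, the map $g\mapsto\psi(g/\|g\|)$ is $Cq$-Lipschitz. By Kirszbraun's theorem, it extends to a $Cq$-Lipschitz map $W:\mathbb R^{m'}\to\mathbb C^m$.

### C.3 The two classes

For $w\in\mathbb C$, define a map of the plane by
$$\tau_w(re^{i\vartheta})=r\exp\Big(i\vartheta-\frac iq\min(1,1/r)\operatorname{Im}\big(\overline{\hat w}\,e^{iq\vartheta}\big)\Big).$$
Differentiating in polar coordinates shows that it is 3-Lipschitz in $re^{i\vartheta}$ and $1/q$-Lipschitz in $w$. It preserves the modulus and satisfies
$$\tau_{e^{iq\alpha}w}(e^{i\alpha}\zeta)=e^{i\alpha}\tau_w(\zeta).\tag{10}$$
For $y=\pm1$, let $\mu_y$ be the law of
$$\big(g,\ \tau_{yW_1(g)}(\zeta_1),\dots,\tau_{yW_m(g)}(\zeta_m)\big),\qquad(g,\zeta)\sim\gamma_d.$$
The factors $1/q$ and $Cq$ cancel, so this map is $C$-Lipschitz.

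**Mean and covariance.** Given $g$, the last $m$ coordinates are independent. Each has the modulus of a planar standard Gaussian and, by (10), is invariant in law under rotation by $2\pi/q$. As $q\ge3$, each has mean zero and covariance $I_2$. Hence $\mu_y$ has mean zero and covariance $I_d$, and $\mu_y\in\mathcal G$.

**Margin.** Suppose $\gamma_{m'}(E)\ge1/2$, and consider
$$f(g,z)=\frac1{q\sqrt m}\sum_{j\le m}\min(1,|z_j|)\operatorname{Re}\Big(\overline{\widehat{W_j(g)}}\,e^{iq\arg z_j}\Big).$$
Each summand is $(q+1)$-Lipschitz in $z_j$ and 1-Lipschitz in $W_j$. By the Cauchy–Schwarz inequality, $f$ is $C$-Lipschitz.

To compute its mean under $\mu_y$, condition on $g$ and $r=|\zeta_j|$. Write $w=W_j(g)$ and $a=|\hat w|\min(1,1/r)\le1$. The phase $\phi=q\arg\zeta_j-\arg w$ is uniform, and $\tau_{yw}$ changes it to $\phi-ya\sin\phi$. The $j$-th summand thus has conditional mean
$$\min(1,r)\,|\hat w|\;\mathbb E\cos(\phi-ya\sin\phi)=y\min(1,r)\,|\hat w|\,J_1(a),$$
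where the Bessel function satisfies $J_1(a)\ge a/3$ on $[0,1]$. Multiplied by $y$, this mean is at least $\frac13|\hat w|^2\min(r,1/r)$. The last condition in the definition of $E$ now gives
$$y\,\mu_y(f)\ge c\sqrt d/q\ge cK/c_1.$$

Rescale $f$ to be 1-Lipschitz, and take $c_1$ small enough that $y\mu_y(f)\ge2K$. The sets $A_y=\{yf\ge3K/2\}$ are at distance at least $3K$. Gaussian concentration gives $\mu_y(A_y)\ge1-e^{-K^2/(8L_0^2)}\ge0.99$.

Finally, translate $\mu_y$ and $A_y$ by $m_y$. The result is a $K$-margin model with means $m_\pm$ and identity covariances.

### C.4 Proof of the lower bounds in Theorems 4.7 and 4.8

Define the *ideal model* by using $\psi(g/\|g\|)$ in place of $W(g)$ for all $g$. For a given $G$, its $n$ labeled samples are within $n\gamma_{m'}(E^c)$ in total variation of those of the actual model.

Now average the ideal model over $G$. Condition on the labels and on $g_1,\dots,g_n$, and put $v_i=g_i/\|g_i\|$. The $2m$ real coordinates of $(\psi(v_i))_{i\le n}$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma_{ii'}=\langle v_i,v_{i'}\rangle^k$.

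Replacing $\Sigma$ by $I_n$ costs at most $\sqrt d\,\|\Sigma-I_n\|_F$ in total variation. This is trivial when the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality, since each coordinate has Kullback–Leibler divergence at most $\frac12\|\Sigma-I_n\|_F^2$. Moreover,
$$\mathbb E\langle v_1,v_2\rangle^{2k}=\prod_{l=0}^{k-1}\frac{2l+1}{m'+2l}\le\Big(\frac{4k}d\Big)^k\le K^{-2k}.$$
The average cost of the replacement is therefore at most $n\sqrt d\,K^{-k}$.

After the replacement, every occurrence of $\tau_w(\zeta)$ uses an independent, rotation-invariant $w$. By (10), its output is rotation invariant with Gaussian modulus, hence standard Gaussian. The labeled sample then comes exactly from the classes $\mathcal N(m_\pm,I_d)$.

Let $\Theta$ be any $[0,1]$-valued function of the labeled sample. Let $S$ be the supremum of $\mathbb E\Theta$ over $K$-margin models with means $m_\pm$ and identity covariances. For every $G$,
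$$S\ \ge\ \mathbb E_{\rm ideal}[\Theta\mid G]-2n\gamma_{m'}(E^c).$$
This follows from Section C.3 when $\gamma_{m'}(E)\ge1/2$, and otherwise the right side is negative. Averaging over $G$ and using (9) gives
$$S\ \ge\ \mathbb E_{\rm Gauss}\Theta-n\sqrt d\,K^{-k}-2ne^{-c_0d}.\tag{11}$$

Take $n\le K^{k/2}$. Since $k\ge c_1^2d/(4K^2)$, this includes all $n\le\exp(cd\log K/K^2)$. For small $c_1$ we have $K^{k/2}\le e^{c_0d/2}$, while (1) gives $K^{k/2}\ge d^2$. The two error terms in (11) then sum to less than $1/d$.

Choosing $\Theta$ to be the conditional probability that the algorithm mispredicts $y_n$ proves Theorem 4.8(1). For Theorem 4.7, take $m_\pm=0$ and let $\Theta$ be the conditional probability that the test answers $\mathcal H$. A test that is correct on $\gamma_d$ with probability at least $2/3$ is then wrong on some law of $\mathcal M_K$ with probability at least $2/3-1/d$. This proves the lower bound. ∎
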